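\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\bm{K}}
\newcommand{\G}{\bm{G}}
\newcommand{\A}{\bm{A}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\x}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}
\begin{frontmatter}
\title{Nonlinear Principal Component Analysis with Layered Bernoulli Features: Optimal Spectral Error at Constant Cost per Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel methods for process monitoring become affordable when the $n\times n$ Gaussian kernel matrix $\K$ is replaced by the Gram matrix of $m$ random features. Chen and Jiang proposed sparse Bernoulli features for this purpose and stated a spectral norm error of order $n^{3/2}/\sqrt m+n^2/m$. We show that their features have a bias that does not vanish as $m$ grows, and we replace them by layered Bernoulli features. For every data set in $\R^D$, the new features have root mean square spectral error $\mathcal O(\sqrt{n\|\K\|/m}+n/m)$. The bound contains no logarithm and does not depend on the dimension or the radius of the data. It is optimal among all data-independent feature maps, and dense random Fourier features do not attain it. One sample is mapped in $\mathcal O(D+m+d\log d)$ operations, where $d=\min\{D,m\}$. Thus a single map improves both on the accuracy of random Fourier features and on the running time of Fastfood.
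\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

An online monitoring system has to judge each new vector of sensor readings before the next one arrives. Kernel principal component analysis (PCA) describes the nonlinear relations among these readings well \cite{Lee}, but it needs the dense kernel matrix $\K$ of all $n$ training samples. Random features \cite{RR} replace $\K$ by the Gram matrix $\hat\K$ of $m$ explicit features. Their value is decided by two quantities: the spectral error $\|\hat\K-\K\|$, which controls the principal components, and the time needed to map a sample $\x\in\R^D$.

For dense random Fourier features, which cost $\mathcal O(mD)$ per sample, \cite{LP} bounds the expected error by $\mathcal O(n\sqrt{\log n/m}+n\log n/m)$. In \cite[Section 6.5]{Tropp} this is sharpened to
\begin{equation}\label{eq:tropp}
\mathcal O\Big(\sqrt{n\|\K\|\log n/m}+n\log n/m\Big).
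\end{equation}
The logarithm can be removed by drawing more features and compressing them with an optimal sketch \cite{CNW,Heidary}, but the work per retained feature then grows by at least a logarithmic factor.

A second line of work reduces the time. Fastfood \cite{LSS} and related transforms \cite{CS} need $\mathcal O((D+m)\log D)$ operations. Following \cite{Wagner}, the recent paper \cite{MSW} proves that Fastfood has nearly subgaussian error for each pair of points, whatever their distance. The sketch of \cite{Ahle} has a regularized spectral guarantee, with a size that depends on the data radius and on powers of logarithms. Chen and Jiang \cite{CJ} use one sparse Bernoulli matrix of density $p$, at cost $\mathcal O(pmD)$. Their main theorem states
\begin{equation}\label{eq:CJ}
\begin{split}
\E\|\hat\K-\K\|\le{}&\frac{\sqrt2n(m+1)\log n}{m(m-1)}+\frac{4\sqrt2n^2(m+1)^2}{m(m-1)^2}\\
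&+\sqrt{\frac{6n^2\log n}{m}+\frac{12n^3(m+1)}{m(m-1)}} .
\end{split}
\end{equation}

This paper repairs \eqref{eq:CJ} and brings it to the best possible order. There are three contributions.
\begin{itemize}
\item We show that no bound tending to zero with $m$ holds for the features of \cite{CJ}, so the features themselves must change. We also show that dense Fourier features do not satisfy \eqref{eq:tropp} with the logarithms deleted.
\item We introduce layered Bernoulli features and prove, for every data set,
\[
\big(\E\|\hat\K-\K\|^2\big)^{1/2}\le C\Big(\sqrt{n\|\K\|/m}+n/m\Big).
\]
This is smaller in order than \eqref{eq:CJ} by a factor of at least $\sqrt n$, and it removes both logarithms from \eqref{eq:tropp}. A matching lower bound holds for all data-independent maps.
\item The map takes $\mathcal O(\nnz(\x)+m+d\log d)$ operations, where $d=\min\{D,m\}$ and $\nnz$ counts nonzero entries. It needs no knowledge of $n$ or $\|\K\|$. To our knowledge, no earlier map reaches the optimal spectral error with a bounded number of operations per feature.
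\end{itemize}

Section~\ref{sec:feature} defines the features, states the error bounds and applies them to PCA. Section~\ref{sec:cost} counts operations, and Section~\ref{sec:conc} concludes. Complete proofs follow in the supplementary materials.

\section{Nonlinear PCA Based on Layered Bernoulli Feature}\label{sec:feature}

Let $\x_1,\dots,\x_n\in\R^D$ and $[\K]_{ij}=\exp(-\|\x_i-\x_j\|^2/c)$, so that $1\le\|\K\|\le n$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|V\|_{L^q}=(\E|V|^q)^{1/q}$, and $\circ$ for entrywise products and powers. A \emph{sign} is a symmetric Bernoulli variable with values $\pm1$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Layered Bernoulli Feature}

The features of \cite{RR} and \cite{CJ} both have the form $\sqrt2\cos(\bm w_j^\top\x+u_j)$ with independent uniform phases $u_j$, and $\hat\K$ is the average of their $m$ outer products. In \cite{RR}, $\bm w_j\sim N(0,2\bm I/c)$. In \cite{CJ}, $\bm w_j=(\bm B_j-p\bm 1)/\sqrt{cp(1-p)/2}$, where $\bm B_j$ has independent Bernoulli$(p)$ entries. Each choice meets an obstacle.

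\begin{proposition}\label{prop:obst}
Let $D\ge1$.
\begin{enumerate}
\item[(a)] For every $p\in(0,1)$ and even $n$, there is a data set on which the features of \cite{CJ} satisfy $\E\|\hat\K-\K\|\ge n/3$ for all $m$. Hence \eqref{eq:CJ} is false as stated.
\item[(b)] For every large $n=m$, there is a data set with $\|\K\|\le2$ on which dense random Fourier features satisfy $\E\|\hat\K-\K\|\ge \log m/(C\log\log m)$.
\end{enumerate}
\end{proposition}

We remove the first obstacle by composing sparse Bernoulli layers of geometrically growing width. From now on $m\ge16$ is a power of $4$; rounding $m$ down affects only constants.

\begin{definition}[Bernoulli cascade]\label{def:cascade}
Let $N_*$ be the least power of $4$ with $N_*\ge\max\{d,m^{3/4}\}$. Put $L=4\log_2m$ and $N_h=\max\{4^{-h}m,N_*\}$ for $0\le h\le L$. If $D\le m$, let $\bm T\in\R^{N_*\times D}$ pad a vector with zeros. If $D>m$, let each column of $\bm T$ independently contain a single sign in a uniformly random row (the CountSketch of \cite{CCF}).

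Start from $\bm y^{(L)}=\sqrt{N_*}\,\bm T\x$. For $h=L-1,\dots,0$, obtain $\bm y^{(h)}\in\R^{N_h}$ from $\bm y^{(h+1)}$ in three steps:
\begin{enumerate}
\item repeat every entry $N_h/N_{h+1}\in\{1,4\}$ times;
\item permute the entries uniformly at random and multiply each by a sign;
\item apply the orthogonal $4\times4$ Hadamard matrix to each consecutive group of four entries.
\end{enumerate}
The cascade is the matrix $\bm W\in\R^{m\times D}$ given by $\bm W\x=\rho\,\bm y^{(0)}$, where $\rho\sim N(1,1/m)$. All random choices are independent.
\end{definition}

Mixing a pool of numbers by small orthogonal matrices is the idea of Wallace's normal generator \cite{Wallace}. Here it preserves the mean square exactly, so the sampling errors of the narrow layers begin at fourth order and are damped by the later layers. The scalar $\rho$ destroys the periodicity behind Proposition~\ref{prop:obst}(a).

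The second obstacle is that many Fourier feature vectors can be nearly parallel. We remove it by passing the features through a few stages of slowly varying phases and Hadamard mixing, again of geometrically growing width. Put
\[
Q_s=2^{s(s+1)/2},\qquad S=\max\{s:2^sQ_s\le m\},
\]
and let $\eta_s=9^{-s}$ for $1\le s\le S$ and $\eta_0=1-\sum_{s=1}^S\eta_s\ge7/8$. Stage $s\in\{0,\dots,S\}$ has $m/2^s$ \emph{channels} $(b,t)$, where
\[
b=(b_1,\dots,b_S),\quad 1\le b_i\le2^i,\qquad 1\le t\le m/(2^sQ_S).
\]

\begin{definition}[Layered Bernoulli feature]\label{def:feature}
Take three independent cascades $\bm W_1,\bm W_2,\bm W_3$. Given these, make an independent \emph{draw} for every channel of every stage:
\[
z^{(s)}_{b,t}(\x)=\varepsilon_0\exp\Big(\mathrm i\sqrt{\tfrac{2\eta_s}{3c}}\sum_{i=1}^3\varepsilon_i\,[\bm W_i\x]_{a_i}\Big),
\]
where $\varepsilon_0,\dots,\varepsilon_3$ are signs and $a_1,a_2,a_3$ are uniform in $\{1,\dots,m\}$, all independent. Set $\xi^{(S+1)}\equiv1$. For $s=S,\dots,0$, let
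\begin{equation}\label{eq:rec}
\zeta^{(s)}_{b,t}(\x)=z^{(s)}_{b,t}(\x)\,\xi^{(s+1)}_{b,\lceil t/2\rceil}(\x),
\end{equation}
and, if $s\ge1$, obtain $\xi^{(s)}(\x)$ from $\zeta^{(s)}(\x)$ by applying the orthogonal Hadamard matrix of order $2^s$ along the index $b_s$. Enumerate the outputs $\zeta^{(0)}_{b,t}$ as $\zeta_1,\dots,\zeta_m$. The feature vector and the approximate kernel matrix are
\[
\bm Z(\x)=\frac1{\sqrt m}\big(\operatorname{Re}\zeta_j(\x),\operatorname{Im}\zeta_j(\x)\big)_{j\le m}\in\R^{2m},\qquad
[\hat\K]_{ij}=\bm Z(\x_i)^\top\bm Z(\x_j).
\]
\end{definition}

The map depends only on $D$, $m$ and $c$, and $\|\bm Z(\x)\|=1$ for all $\x$. Data-dependent phases alternate with fixed unitary maps in the data re-uploading circuits of \cite{PS} as well, where the purpose is different.

\subsection{Theoretical Justification}

We first show that one cascade reproduces each kernel value, at every distance.

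\begin{lemma}\label{lem:cascade}
Let $\bm W$ be a cascade and $F(\bv)=m^{-1}\sum_{a}\cos([\bm W\bv]_a)$. For all $\bv\in\R^D$,
\[
\big\|F(\bv)-e^{-\|\bv\|^2/2}\big\|_{L^2}\le C\min\Big\{\frac{\|\bv\|^2+\|\bv\|^4}{\sqrt m},\ m^{-1/3}\Big\}.
\]
\end{lemma}

A bold letter will denote the vector of values of a function on the data, for example $\bz_j=(\zeta_j(\x_1),\dots,\zeta_j(\x_n))^\top$. Put $\G_0=m^{-1}\sum_j\bz_j\bz_j^*$, so that $\hat\K=\operatorname{Re}\G_0$. Let $\overline\G$ be the expectation of $\G_0$ over the draws of stage $0$ only. Because three cascades are used, the leading error in each entry of $\overline\G$ is multiplied by a power of the kernel value. This gives a bound for the whole matrix.

\begin{lemma}\label{lem:mean}
$\E\|\overline\G-\K\|_F^2\le C\,(n\|\K\|/m+n^2/m^2)$.
\end{lemma}

For $\G_0-\overline\G$ we need a form of Rudelson's inequality \cite{Rud} in which the logarithm multiplies only the overlaps between different vectors. It is a Bernoulli, rank-one version of \cite[Theorem 1.5]{BKNPW}, and we prove it by the operator method of \cite{BKNPW,Heidary}.

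\begin{lemma}\label{lem:rank}
Let $\bu_1,\bu_2,\ldots\in\mathbb C^n$ be finitely many fixed vectors with $\|\bu_j\|^2\le R$, and put $\gamma=\max_l\|\sum_{j\ne l}|\bu_j^*\bu_l|\,\bu_j\bu_j^*\|$. For independent signs $\sigma_j$ and every integer $\ell\ge1$,
\[
\E\Big\|\sum_j\sigma_j\bu_j\bu_j^*\Big\|^2\le4e\Big(R\Big\|\sum_j\bu_j\bu_j^*\Big\|+\ell\gamma\Big)+e^{-\ell}\sum_j\|\bu_j\|^4 .
\]
\end{lemma}

Whatever the data, one of the stages makes the overlaps small enough to cancel the factor $\ell$. This leads to the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n$, $D$, $c$ and all $\x_1,\dots,\x_n\in\R^D$, the matrix $\hat\K$ of Definition~\ref{def:feature} satisfies
\[
\E\|\hat\K-\K\|\le\big(\E\|\hat\K-\K\|^2\big)^{1/2}\le C\left(\sqrt{\frac{n\|\K\|}{m}}+\frac nm\right).
\]
\end{theorem}

In root mean square, no data-independent map does better, however long it takes to evaluate.

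\begin{theorem}\label{thm:lower}
Let $\hat\K$ be the Gram matrix of any random map $\R^D\to\R^M$ whose law does not depend on the data. Let $2\le r\le M$ be an integer dividing $n$. Then there is a data set with $n/r\le\|\K\|\le2n/r$ and
\[
\big(\E\|\hat\K-\K\|^2\big)^{1/2}\ge\frac15\sqrt{\frac{n\|\K\|}{M}} .
\]
If $\E\hat\K$ has unit diagonal, then also $\E\|\hat\K-\K\|\ge n/M-\|\K\|$ on every data set.
\end{theorem}

\subsection{Layered Bernoulli PCA}

Layered Bernoulli PCA is ordinary PCA of $\bm Z(\x_1),\dots,\bm Z(\x_n)$, with $n\ge2$. Put $\bm P=\bm I-\bm1\bm1^\top/n$. The variances $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and the normalized score vectors of the components are the eigenpairs of $\bm P\hat\K\bm P/(n-1)$. Exact kernel PCA uses $\bm P\K\bm P/(n-1)$, with eigenvalues $\lambda_j$. Weyl's inequality and Theorem~\ref{thm:main} give
\[
\E\max_j|\hat\lambda_j-\lambda_j|\le C\epsilon,\qquad \epsilon=\sqrt{\frac{\|\K\|}{nm}}+\frac1m\le\frac2{\sqrt m}.
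\]
Let $\hat{\bm\Pi}_a$ and $\bm\Pi_a$ project onto the first $a$ score vectors. If $\lambda_a>\lambda_{a+1}$, the $\sin\Theta$ theorem \cite{DK} gives in the same way $\E\|\hat{\bm\Pi}_a-\bm\Pi_a\|\le C\epsilon/(\lambda_a-\lambda_{a+1})$.

\section{Computational Complexity Analysis}\label{sec:cost}

We count arithmetic operations, table look-ups, sines and cosines at unit cost. Applying $\bm T$ costs $\mathcal O(\nnz(\x)+N_*)$. The layers of a cascade cost a constant times
\[
\sum_hN_h\le\tfrac43m+(L+1)N_*=\mathcal O(m+d\log m)=\mathcal O(m+d\log d),
\]
since $d\log(m/d)\le m$. There are fewer than $2m$ draws, each of constant cost. The fast Hadamard transforms use $\sum_ss\,m2^{-s}\le2m$ complex additions. Hence $\bm Z(\x)$ is computed in
\[
\mathcal O\big(\nnz(\x)+m+d\log d\big)
\]
operations. When $m\ge D\log D$ or $D\ge m\log m$, this is $\mathcal O(D+m)$, the cost of reading a dense input and writing the output. The corresponding costs are $\mathcal O(mD)$ in \cite{RR}, $\mathcal O(pmD)$ in \cite{CJ} and $\mathcal O((D+m)\log D)$ in \cite{LSS,MSW}. The map can be substituted for the feature extraction step of the monitoring schemes in \cite{CJ}.

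\section{Conclusion}\label{sec:conc}

One sparse Bernoulli matrix does not reproduce the Gaussian kernel matrix, but a composition of sparse Bernoulli layers does. With slowly varying phases added, the error has the optimal order $\sqrt{n\|\K\|/m}+n/m$, and each additional feature costs a bounded number of operations. The result concerns orders of magnitude: the constant from our proof is large, the estimator is not exactly unbiased, and we report no experiments. Whether the term $d\log d$ can be removed from the running time is left open.

\section*{Supplementary Materials}

Multiplying the data by $\sqrt{2/c}$, we assume $c=2$ throughout.

\subsection*{S1. Proof of Proposition~\ref{prop:obst}}

(a) For a positive integer $t$, take $n/2$ copies of $\bm0$ and $n/2$ copies of $2\pi t\sqrt{p(1-p)}\,\bm e_1$. The phase difference between the two points is $2\pi t(B-p)$ with $B\in\{0,1\}$. So the entries of $\E\hat\K$ are $1$ within each group and $\cos(2\pi tp)$ between the groups. By Jensen's inequality,
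\[
\E\|\hat\K-\K\|\ge\frac n2\,\big|\cos(2\pi tp)-e^{-2\pi^2t^2p(1-p)}\big| .
\]
There are arbitrarily large $t$ with $tp$ arbitrarily close to an integer, which proves the claim. For the value $p=0.05$ used in \cite{CJ}, one may take $t=20$.

(b) Take $\x_k=ka\bm e_1$ for $k\le n=m$, and let $\theta_j=a\,\bm w_j^\top\bm e_1 \bmod 2\pi$. For large $a$ we have $\|\K\|\le2$, and the law of $(\theta_j)_{j\le m}$ is within $1/4$ of uniform in total variation. Cut the circle into $7m$ equal arcs. By the balls-into-bins estimate \cite{RS}, with probability at least $1/2$ some arc contains $\Lambda\ge\log m/(C\log\log m)$ of the angles. Let $\bm f_j=(e^{\mathrm ik\theta_j})_{k\le n}$. Two angles in one arc differ by less than $1/n$, so $|\bm f_j^*\bm f_l|\ge n\cos1\ge n/2$. The average of $\hat\K$ over the phases $u_j$ is $(2m)^{-1}\sum_j(\bm f_j\bm f_j^*+\bar{\bm f}_j\bar{\bm f}_j^*)$, whose norm is then at least $\Lambda/8$. Jensen's inequality and $\|\K\|\le2$ finish the proof. \qed

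\subsection*{S2. Proof of Lemma~\ref{lem:cascade}}

In Steps 1--4 the layers start from an arbitrary fixed $\bm y^{(L)}$ whose entries have mean square $1$. Every $\bm y^{(h)}$ then has mean square $1$. Note that $N_h\ge16$. Put
\[
F_h(\tau)=\frac1{N_h}\sum_a\cos(\tau y^{(h)}_a),\qquad M_h=\frac1{N_h}\sum_a(y_a^{(h)})^8 .
\]

\emph{Step 1: one layer.} We claim that
\begin{equation}\label{eq:layer}
\E\big(F_h(\tau)-F_{h+1}(\tau/2)^4\big)^2\le\frac C{N_h}\min\{1,\tau^8\,\E M_{h+1}\}.
\end{equation}
Condition on $\bm y^{(h+1)}$, and let $\alpha_1,\dots,\alpha_N$, with $N=N_h$, be its entries after repetition. A group consists of four indices $I_1,\dots,I_4$ and four signs. Let $f$ be a function of a group with $|f|\le\sum_{i\le4}g(I_i)$, and put $\beta=N^{-1}\sum_ag(a)^2$. Let $\mu$ be the mean of $f$ for independent uniform indices. Then $\E(f-\mu)^2\le64\beta$ under any law for which each index is uniform.

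Let $f_1,f_2$ be the values of $f-\mu$ on two groups. With eight independent indices, $\E f_1f_2=0$. Each of the $28$ events $\{I_i=I_j\}$ has probability $1/N$, and given such an event each index is still uniform. The eight indices are distinct with probability at least $\prod_{i\le7}(1-i/16)>1/10$. Hence $|\E f_1f_2|\le C\beta/N$ for sampling without replacement. The average $\bar f$ over the $N/4$ groups of the layer therefore satisfies
\[
\E(\bar f-\mu)^2\le C\beta/N .
\]
Each output of a group has the form $y=\frac12\sum_i\pm\alpha_{I_i}$ with independent signs. First let $f$ be the average of $\cos(\tau y)$ over the four outputs. Then $\bar f-\mu=F_h(\tau)-F_{h+1}(\tau/2)^4$, and we may take $g=1/4$. Next replace $\cos u$ by $\cos u-1+u^2/2\in[0,u^4/24]$. This does not change $\bar f-\mu$, because the mean square is exactly $1$ in both terms. Now we may take $g(a)=\tau^4\alpha_a^4/6$. The two choices prove \eqref{eq:layer}.

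\emph{Step 2: eighth moments.} Given $\bm y^{(h+1)}$, expand $\E(\frac12\sum_i\pm\alpha_{I_i})^8$. The pure eighth powers contribute $M_{h+1}/64$. The other nonzero terms are products of lower even powers, and their expectations are at most $10$ times those for independent indices. By H\"older's inequality, the empirical fourth and sixth moments are at most $M_{h+1}^{1/3}$ and $M_{h+1}^{2/3}$, and $M_{h+1}\ge1$. Thus
\[
\E[M_h\mid\bm y^{(h+1)}]\le M_{h+1}/64+CM_{h+1}^{2/3}\le M_{h+1}/32+C .
\]
Since $M_L\le m^3$, we obtain $(\E M_{h+1})^{1/2}\le C(1+m^{3/2}4^{-(L-h)})$.

\emph{Step 3: small arguments.} Fix $\tau\ge0$ and put
\[
\tau_h=2^{-h}\tau,\qquad\delta_h=F_h(\tau_h)-e^{-\tau_h^2/2},\qquad\nu_h=F_h(\tau_h)-F_{h+1}(\tau_{h+1})^4 .
\]
Then
\begin{equation}\label{eq:delta}
\delta_h=F_{h+1}(\tau_{h+1})^4-\big(e^{-\tau_{h+1}^2/2}\big)^4+\nu_h ,
\end{equation}
so $|\delta_h|\le4|\delta_{h+1}|+|\nu_h|$. Taylor's formula gives $|\delta_L|\le m\tau_L^4$. Let $j\le L/2$, so that $2^{L-j}\ge m^2$. Using \eqref{eq:layer}, Step 2 and $N_h\ge4^{-(h-j)}N_j$, we get
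\begin{equation}\label{eq:small}
\|\delta_j\|_{L^2}\le\frac{C\tau_j^4}{\sqrt{N_j}}\sum_{h=j}^{L-1}\frac{1+m^{3/2}4^{-(L-h)}}{2^{h-j}}+\frac{m\tau_j^4}{4^{L-j}}\le\frac{C\tau_j^4}{\sqrt{N_j}} .
\end{equation}

\emph{Step 4: arguments up to $m^2$.} We claim that
\begin{equation}\label{eq:medium}
\|F_0(\tau)-e^{-\tau^2/2}\|_{L^2}\le Cm^{-1/3}\qquad(|\tau|\le m^2).
\end{equation}
For $|\tau|\le4$ this follows from \eqref{eq:small} with $j=0$. For $4<\tau\le m^2$, choose $j\le L/2$ with $\tau_j\in(2,4]$, and let $V=\max\{|\delta_j|,|\nu_0|,\dots,|\nu_{j-1}|\}$. By \eqref{eq:layer} and \eqref{eq:small}, $\E V^2\le CL/N_*\le Cm^{-2/3}$.

Suppose that $V\le1/10$. Then $|F_j(\tau_j)|\le e^{-2}+1/10<1/4$, and downward induction gives $|F_h(\tau_h)|\le1/4$ for all $h\le j$. So \eqref{eq:delta} yields $|\delta_h|\le|\delta_{h+1}|/16+V$ for $h<j$, and $|\delta_0|\le2V$. If $V>1/10$, then $|\delta_0|\le2\le20V$. This proves \eqref{eq:medium}.

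\emph{Step 5: the factors $\bm T$ and $\rho$.} Let $\bv\ne\bm0$. Start the layers from $\sqrt{N_*}\bm T\bv/\|\bm T\bv\|$, or from any admissible vector if $\bm T\bv=\bm0$. Then $F(\bv)=F_0(\rho\|\bm T\bv\|)$. Expanding the square shows that $\|\bm T\bv\|^2$ has mean $\|\bv\|^2$ and variance at most $2\|\bv\|^4/m$. Hence $\omega=\rho^2\|\bm T\bv\|^2/\|\bv\|^2$ satisfies
\begin{equation}\label{eq:omega}
\E\omega\le2,\qquad\E(\omega-1)^2\le C/m .
\end{equation}
On the event $\mathcal A=\{|\omega-1|\le1/2\}$ we have
\[
|e^{-\omega\|\bv\|^2/2}-e^{-\|\bv\|^2/2}|\le\min\{1,\|\bv\|^2\}\,|\omega-1| .
\]
Off $\mathcal A$, the inequality $1-\cos u\le u^2/2$ gives
\[
|F(\bv)-e^{-\|\bv\|^2/2}|\le\min\{2,(1+\omega)\|\bv\|^2/2\}\le4\min\{1,\|\bv\|^2\}\,|\omega-1| .
\]
Apply \eqref{eq:small} with $j=0$ on $\mathcal A$, conditionally on $\bm T$ and $\rho$. With \eqref{eq:omega}, this proves the first bound of the lemma. If $\|\bv\|\le2m^{3/2}$, then $|\rho|\|\bm T\bv\|\le m^2$ on $\mathcal A$, and \eqref{eq:medium} proves the second bound in the same way.

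It remains to prove the second bound for $\|\bv\|>2m^{3/2}$. Outside an event of probability $C/m$, we have $t=\|\bm T\bv\|\ge m^{3/2}$. Fix such a $\bm T$ and fix the layers. The function $F_0^2$ is the characteristic function of a symmetric probability measure $\pi$, so the classical majorant argument for positive definite functions applies. With $\chi\sim N(0,1)$,
\[
\E_\rho F_0(\rho t)^2=\int\cos(tu)\,e^{-t^2u^2/(2m)}\,d\pi(u)\le\int e^{-m^2u^2/2}\,d\pi(u)=\E_\chi F_0(m\chi)^2 .
\]
By \eqref{eq:medium}, the average of the right side over the layers is at most
\[
2\E e^{-m^2\chi^2}+Cm^{-2/3}+\Prob(|\chi|>m)\le Cm^{-2/3}.
\]
Since also $e^{-\|\bv\|^2/2}\le1/m$, the lemma follows. \qed

\subsection*{S3. Proof of Lemma~\ref{lem:mean}}

Let $\mathcal W=(\bm W_1,\bm W_2,\bm W_3)$. We first record some facts that are also used in S5.

Let $F^{(i)}$ be the function of Lemma~\ref{lem:cascade} for $\bm W_i$. Let $\A_{s,i}$ have entries $F^{(i)}(\sqrt{\eta_s/3}\,(\x_k-\x_l))$. These matrices are positive semidefinite with unit diagonal. Given $\mathcal W$, every draw of stage $s$ is centered and has covariance
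\[
\E[\bm z^{(s)}\bm z^{(s)*}\mid\mathcal W]=\A_s:=\A_{s,1}\circ\A_{s,2}\circ\A_{s,3}.
\]

Each index $b_i$ is mixed exactly once, so at most one path of the recursion joins two given channels. Unroll \eqref{eq:rec} down to stage $S$. For $s\le S$, each value $V=\zeta^{(s)}_{b,t}(\x)$ or $V=\xi^{(s)}_{b,t}(\x)$ becomes a linear combination of distinct signs $\varepsilon_0$ of stage $S$. The coefficients do not involve these signs, and their squared moduli sum to $1$. Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\E[|V|^2\mid\mathcal W]=1,\qquad\E[|V|^q\mid\mathcal W]^{1/q}\le\sqrt q\quad(q\ge2).
\end{equation}
This also holds for $\xi^{(S+1)}\equiv1$.

Put $\G_s=(2^s/m)\sum_{b,t}\bz^{(s)}_{b,t}\bz^{(s)*}_{b,t}$ and $\G_{S+1}=\bm1\bm1^\top$. For $1\le s\le S$, orthogonality of the Hadamard matrix allows us to replace $\bz^{(s)}$ by $\bxi^{(s)}$ in $\G_s$. Each $\bxi^{(s)}_{b,t}$ is used twice in stage $s-1$. Therefore every $\G_s$ has unit diagonal, and its expectation over the draws of stage $s$ is $\A_s\circ\G_{s+1}$. In particular, $\overline\G=\A_0\circ\G_1$.

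Now fix an entry $(k,l)$. Put $\bv=\x_k-\x_l$ and $\kappa=e^{-\|\bv\|^2/2}$, and denote the entries of $\A_s$ and $\G_s$ by $A_s$ and $G_s$. They have modulus at most $1$. Let $\delta$ be the $L^2$ error of Lemma~\ref{lem:cascade} at $\sqrt{\eta_0/3}\,\bv$. By independence of the three cascades,
\begin{equation}\label{eq:A0}
\|A_0-\kappa^{\eta_0}\|_{L^2}\le3\kappa^{2\eta_0/3}\delta+3\kappa^{\eta_0/3}\delta^2+\delta^3\le C\Big(\sqrt{\frac\kappa m}+\frac1m\Big).
\end{equation}
For the first two terms we used the first bound of Lemma~\ref{lem:cascade} and $2\eta_0/3\ge7/12>1/2$. For the third we used the second bound.

For $s\ge1$, Lemma~\ref{lem:cascade} gives
\[
\|A_s-\kappa^{\eta_s}\|_{L^2}\le C\eta_s(\|\bv\|^2+\|\bv\|^4)/\sqrt m .
\]
Given $\mathcal W$, the variance of $z^{(s)}(\x_k)\overline{z^{(s)}(\x_l)}$ is at most the mean square of its phase. This equals $\eta_s\|\bv\|^2(\omega_1+\omega_2+\omega_3)/3$, with $\omega_i$ as in \eqref{eq:omega}. The $m/2^s$ draws of the stage are conditionally independent, so \eqref{eq:khin} with $q=4$ gives
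\[
\E|G_s-A_sG_{s+1}|^2\le C\,2^s\eta_s\|\bv\|^2/m .
\]
Telescoping over $s\ge1$, and using $\sum_s(2/9)^{s/2}<\infty$, we find
\[
\|G_1-\kappa^{1-\eta_0}\|_{L^2}\le C(\|\bv\|+\|\bv\|^4)/\sqrt m .
\]
Finally, $A_0G_1-\kappa=G_1(A_0-\kappa^{\eta_0})+\kappa^{\eta_0}(G_1-\kappa^{1-\eta_0})$. Hence $\E|A_0G_1-\kappa|^2\le C(\kappa/m+1/m^2)$. Sum over all entries and use $\bm1^\top\K\bm1\le n\|\K\|$. \qed

\subsection*{S4. Proof of Lemma~\ref{lem:rank}}

Let $\Y=\sum_j\sigma_j\bu_j\bu_j^*$ act by multiplication on $\mathbb C^n$-valued functions of the signs. Write such a function as $f=\sum_Uf_U\prod_{j\in U}\sigma_j$, with norm $\|f\|^2=\sum_U\|f_U\|^2$. Then $\Y=\Y_++\Y_+^*$, where
\[
(\Y_+f)_U=\sum_{j\in U}\bu_j\bu_j^*f_{U\setminus\{j\}} .
\]
Let $f$ be homogeneous of degree $k$, and expand $\|\Y_+f\|^2$. The diagonal terms sum to at most $R\|\sum_j\bu_j\bu_j^*\|\,\|f\|^2$. The other terms sum to at most
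\begin{multline*}
\sum_{|V|=k-1}\ \sum_{\substack{j,l\notin V\\ j\ne l}}|\bu_j^*\bu_l|\,|\bu_j^*f_{V\cup\{l\}}|\,|\bu_l^*f_{V\cup\{j\}}|\\
\le\sum_{|V|=k-1}\sum_{l\notin V}\sum_{j\ne l}|\bu_j^*\bu_l|\,|\bu_j^*f_{V\cup\{l\}}|^2\le k\gamma\|f\|^2 ,
\end{multline*}
by $ab\le(a^2+b^2)/2$ and symmetry in $j,l$. Put $\beta=R\|\sum_j\bu_j\bu_j^*\|+\ell\gamma$. Different degrees have orthogonal images under $\Y_+$. So both $\Y_+$ and $\Y_+^*$ have norm at most $\sqrt\beta$ on functions of degree at most $\ell$.

For a constant function $\bm e_i$, the function $\Y^k\bm e_i$ has degree at most $k$. Thus $\|\Y^{\ell+1}\bm e_i\|^2\le(4\beta)^\ell\|\Y\bm e_i\|^2$. Summing over $i$ gives
\[
\E\operatorname{tr}\Y^{2\ell+2}\le(4\beta)^\ell\,\E\operatorname{tr}\Y^2=(4e\beta)^\ell\cdot e^{-\ell}\sum_j\|\bu_j\|^4 .
\]
By Jensen's inequality, $\E\|\Y\|^2$ is at most the $(\ell+1)$th root of the left side. The root of the right side is a weighted geometric mean of $4e\beta$ and $e^{-\ell}\sum_j\|\bu_j\|^4$, so it is at most their sum. \qed

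\subsection*{S5. Proof of Theorem~\ref{thm:main}}

We use the moment form of Talagrand's inequality \cite[Proposition 3.1]{GLZ}. If $\bm V_i$ are independent centered random vectors in a finite-dimensional Euclidean space and $q\ge2$, then
\begin{equation}\label{eq:tal}
\Big\|\,\big\|\textstyle\sum_i\bm V_i\big\|\,\Big\|_{L^q}\le C\Big(\E\big\|\textstyle\sum_i\bm V_i\big\|+\sqrt q\,\sigma_*+q\,\big\|\max_i\|\bm V_i\|\big\|_{L^q}\Big),
\end{equation}
where $\sigma_*^2=\sup_{\|\bm a\|=1}\sum_i\E|\bm a^*\bm V_i|^2$.

\emph{Step 1: reduction.} Put
\[
r=\min\Big\{m,\frac n{\|\K\|}\Big\},\qquad\Delta^2=\frac{n^2}{rm}=\max\Big\{\frac{n\|\K\|}m,\frac{n^2}{m^2}\Big\},\qquad\ell=\lceil\log2r\rceil .
\]
Since $\hat\K=\operatorname{Re}\G_0$, it suffices to show that $\mathcal E^2:=\E\|\G_0-\K\|^2\le C\Delta^2$. Let $\sigma_j$ be new independent signs. Write $\Y_J=m^{-1}\sum_{j\in J}\sigma_j\bz_j\bz_j^*$, and $\Y$ for the full sum. The $\bz_j$ are independent given $\mathcal W$ and the stages $s\ge1$. Symmetrization and Lemma~\ref{lem:mean} therefore give
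\begin{equation}\label{eq:sym}
\mathcal E^2\le C\Delta^2+8\,\E\|\Y\|^2 .
\end{equation}
For any random set $J$ determined by the feature map,
\begin{equation}\label{eq:frob}
\E\|\Y_J\|^2\le\E\|\Y_J\|_F^2=\frac1{m^2}\sum_j\E\big[\|\bz_j\|^4\,\mathbf 1\{j\in J\}\big].
\end{equation}
By \eqref{eq:khin}, $\E[\|\bz_j\|^4\mid\mathcal W]\le16n^2$, so $\E\|\Y\|^2\le16r\Delta^2$. We may thus assume that $r$ exceeds a large absolute constant.

\emph{Step 2: choice of a stage.} Let $s$ be the least integer with $Q_s\ge\ell^6$, and write $Q=Q_s$. Since $s=\mathcal O(\sqrt{\log\ell})$ and $r$ is large,
\[
Q\le\ell^7,\qquad2^sQ\le\ell^8\le r\le m,\qquad\eta_s/3\ge\ell^{-1/2},\qquad r^{-\eta_s/3}\le\ell^{-5}/2 .
\]
In particular $1\le s\le S$.

For a nonnegative unit vector $\bm a$ and $0<\eta\le1$, H\"older's inequality gives $\bm a^\top\K^{\circ\eta}\bm a\le(\bm a^\top\K\bm a)^\eta n^{1-\eta}$. Since $\K^{\circ\eta}$ has nonnegative entries and $\|\K\|\le n/r$,
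\begin{equation}\label{eq:holder}
\|\K^{\circ\eta}\|\le nr^{-\eta}.
\end{equation}
Lemma~\ref{lem:cascade} gives $\E\|\A_{s,i}-\K^{\circ\eta_s/3}\|_F^2\le Cn^2m^{-2/3}$. By \eqref{eq:holder} and Markov's inequality, $\Prob(\|\A_{s,i}\|>n\ell^{-5})\le C\ell^{10}m^{-2/3}$. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. So $\|\A_s\|\le\min_i\|\A_{s,i}\|$, and by independence the event $\mathcal G=\{\|\A_s\|\le n\ell^{-5}\}$ satisfies
\begin{equation}\label{eq:good}
\Prob(\mathcal G^c)\le C\ell^{30}m^{-2}\le C/r .
\end{equation}

Say that two output channels $(b,t)$ lie in the same \emph{block} if they have the same $b_{s+1},\dots,b_S$ and the same $\lceil t/2^s\rceil$. A block has $2^sQ\le\ell^8$ elements. It is fed by $Q$ channels of stage $s$, and different blocks are fed by disjoint sets of such channels. Unrolling \eqref{eq:rec} down to stage $s$ gives
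\begin{equation}\label{eq:unroll}
\bz_j=\frac1{\sqrt Q}\sum_{i=1}^Q\bm\theta_i\circ\bm z_i\circ\bxi_i .
\end{equation}
Here $\bm z_i$ are the draws of stage $s$ that feed the block of $j$, and $\bxi_i$ are their inputs from stage $s+1$. The vectors $\bm\theta_i$ have entries of modulus $1$ and depend only on the draws of stages below $s$. The $Q$ terms have different values of $(b_1,\dots,b_s)$, and the stages above $s$ do not mix these indices. Hence the pairs $(\bm z_i,\bxi_i)$ involve disjoint sets of draws and are independent given $\mathcal W$.

In Steps 3 and 4 we condition on a value of $\mathcal W$ in $\mathcal G$. We put $q=4\ell$, so that $Q^{1/q}\le2$ and $e^{-q}\le r^{-4}$.

\emph{Step 3: lengths.} Apply \eqref{eq:tal} to \eqref{eq:unroll}, given the $\bm\theta_i$. The terms are independent and centered. By \eqref{eq:khin}, $\E\|\bz_j\|\le\sqrt n$ and $\sigma_*^2\le\|\A_s\|$. By Minkowski's inequality, $\|\max_i\|\bxi_i\|\|_{L^q}\le Q^{1/q}\sqrt{qn}$. Therefore
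\[
\big\|\,\|\bz_j\|\,\big\|_{L^q}\le C\sqrt n\,\big(1+\sqrt{q\ell^{-5}}+q^{3/2}Q^{-1/2}\big)\le C\sqrt n .
\]
For a sufficiently large absolute constant $C_1$, it follows that
\begin{equation}\label{eq:heavy}
\E\big[\|\bz_j\|^4\,\mathbf 1\{\|\bz_j\|^2>C_1n\}\mid\mathcal W\big]\le Cn^2e^{-q}\qquad\text{on }\mathcal G .
\end{equation}

\emph{Step 4: overlaps between blocks.} Let $j$ and $l$ lie in different blocks. By \eqref{eq:unroll},
\[
\bz_l^*\bz_j=Q^{-1/2}\sum_i\bm a_i^*\bm z_i,\qquad\bm a_i=\bz_l\circ\bar{\bm\theta}_i\circ\bar{\bxi}_i ,
\]
and the $\bm a_i$ do not depend on $\bm z_1,\dots,\bm z_Q$. Condition on all other draws. The terms $\bm a_i^*\bm z_i$ are then independent and centered. Their variances are at most $\|\A_s\|\|\bm a_i\|^2$ and their moduli at most $\sqrt n\|\bm a_i\|$. By \eqref{eq:tal}, the conditional $L^q$ norm of $\bz_l^*\bz_j$ is at most
\[
C\big(\sqrt{q\|\A_s\|}+q\sqrt{n/Q}\big)\max_i\|\bm a_i\|\le C\sqrt n\,\ell^{-2}\max_i\|\bm a_i\| .
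\]
By \eqref{eq:khin} and the Cauchy--Schwarz inequality, each entry of $\bm a_i$ has $L^q$ norm at most $2q$. So $\|\max_i\|\bm a_i\|\|_{L^q}\le4q\sqrt n$, and $\|\bz_l^*\bz_j\|_{L^q}\le Cn/\ell$.

Fix a sufficiently large absolute constant $C_2\ge1$. Call any two distinct indices $j,l$ \emph{neighbors} if $|\bz_l^*\bz_j|>C_2n/\ell$. By Markov's inequality, indices in different blocks are neighbors with probability at most $e^{-q}\le r^{-4}$. Hence, on $\mathcal G$,
\begin{equation}\label{eq:outside}
\Prob\big(l\text{ has more than }m/r^2\text{ neighbors outside its block}\mid\mathcal W\big)\le r^{-2}.
\end{equation}

\emph{Step 5: overlaps within a block.} Here we use the draws of stage $0$ and do not restrict to $\mathcal G$. Write $\bz_j=\bm z^{(0)}_j\circ\bxi^{(1)}_j$, where $\bxi^{(1)}_j$ is the input of channel $j$. Fix distinct $j,j',l$, and condition on everything except $\bm z^{(0)}_j$ and $\bm z^{(0)}_{j'}$. The events that $j$ and $j'$ are neighbors of $l$ are then independent. By Chebyshev's inequality, the first has probability at most $\ell^2n^{-2}\|\A_0\|\,\|\bz_l\circ\bar{\bxi}^{(1)}_j\|^2$, and similarly for the second.

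By \eqref{eq:khin}, $\E[\|\bz_l\circ\bar{\bxi}^{(1)}_j\|^4\mid\mathcal W]\le Cn^2$. By \eqref{eq:A0} and \eqref{eq:holder},
\[
\E\|\A_0\|^2\le2n^2r^{-7/4}+C\Delta^2\le Cn^2r^{-7/4}.
\]
So both events occur with probability at most $C\ell^4r^{-7/4}$. A union bound over at most $\ell^{16}$ pairs gives
\begin{equation}\label{eq:inside}
\Prob(l\text{ has at least two neighbors in its block})\le C\ell^{20}r^{-7/4}\le C/r .
\end{equation}

\emph{Step 6: conclusion.} If $\mathcal G$ fails, let $J_0$ contain all indices. Otherwise let $J_0$ contain the $l$ with $\|\bz_l\|^2>C_1n$ and the $l$ for which the event in \eqref{eq:outside} or \eqref{eq:inside} occurs. By \eqref{eq:good} and \eqref{eq:heavy}--\eqref{eq:inside},
\[
\E\big[\|\bz_l\|^4\mathbf 1\{l\in J_0\}\big]\le16n^2\,\Prob(\mathcal G^c)+Cn^2e^{-q}+C_1^2n^2\Big(\frac1{r^2}+\frac Cr\Big)\le\frac{Cn^2}r .
\]
Thus $\E\|\Y_{J_0}\|^2\le C\Delta^2$ by \eqref{eq:frob}.

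Each remaining index has at most one neighbor in its own block. So the remaining indices split into two sets $J_1,J_2$, neither of which contains two neighbors from the same block. Apply Lemma~\ref{lem:rank} to each set, given the feature map, with $\bu_j=\bz_j/\sqrt m$ and $R=C_1n/m$. We have $\sum_j\bu_j\bu_j^*\preceq\G_0$ and $\sum_j\|\bu_j\|^4\le mR^2$. Separating neighbors from other indices gives
\[
\gamma\le\frac{C_2n}{\ell m}\|\G_0\|+\frac m{r^2}R^2 .
\]
Since $\ell\le r$ and $e^{-\ell}\le1/r$, the lemma yields
\[
\E_\sigma\|\Y_{J_i}\|^2\le C\frac nm\|\G_0\|+C\Delta^2\qquad(i=1,2).
\]
Now $\E\|\G_0\|\le\|\K\|+\mathcal E$ and $n/m\le\Delta$. Inserting these bounds in \eqref{eq:sym} gives $\mathcal E^2\le C\Delta^2+C\Delta\mathcal E$. The quantity $\mathcal E$ is finite because $\|\G_0\|\le\operatorname{tr}\G_0=n$. Therefore $\mathcal E\le C\Delta$. \qed

\subsection*{S6. Proof of Theorem~\ref{thm:lower}}

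We use the rank argument behind the Welch bound \cite{Welch}. Take $2M$ points so far apart that their kernel matrix is within $1/(50\sqrt M)$ of $\bm I$ in spectral norm. The Gram matrix $\bm\Gamma$ of their features has at least $M$ zero eigenvalues, so $\|\bm\Gamma-\bm I\|_F^2\ge M$. Let $J$ be a uniformly random set of $r$ of the points. Each entry belongs to the principal submatrix $\bm\Gamma_J$ with probability at least $r(r-1)/(4M^2)$. Hence
\[
\E\|\bm\Gamma_J-\bm I\|^2\ge\frac1r\,\E\|\bm\Gamma_J-\bm I\|_F^2\ge\frac{r-1}{4M}\ge\frac r{8M}.
\]
Fix a set $J$ for which $\E\|\bm\Gamma_J-\bm I\|^2\ge r/(8M)$, and repeat each of its points $n/r$ times. Repetition multiplies spectral norms by $n/r$. So $n/r\le\|\K\|\le2n/r$, and
\[
\big(\E\|\hat\K-\K\|^2\big)^{1/2}\ge\frac nr\Big(\sqrt{\frac r{8M}}-\frac1{50\sqrt M}\Big)\ge\frac n{3\sqrt{rM}}\ge\frac15\sqrt{\frac{n\|\K\|}M}.
\]
The last assertion follows from $\|\hat\K\|\ge\operatorname{tr}\hat\K/M$. \qed

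\end{document}
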